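\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\II{\mathbb{I}}
\def\V{{\cal V}}

\begin{document}

\title{Constrained impulse control without randomization:\\ asymptotic strong duality for almost all budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\par\noindent\textbf{Abstract}.
We study a deterministic flow controlled by impulses, with one objective and $J$ constraints, all discounted at rate $\alpha$. The model is semicontinuous, the costs are non-negative and bounded, and the impulse cost in the objective is bounded away from zero. Strong duality is known for randomized strategies and can fail for non-randomized ones. We embed the known dual program in a family of programs, indexed by the time $T$ before which randomization is forbidden, whose values increase to the non-randomized optimum. For almost every vector of budgets at which this optimum is finite, the error is $e^{-\alpha T}E(T)$, where $E(T)\to0$ and $E\in L^p$ whenever $p\ge2$ and $p>J$. This range of exponents is exact for every $J$. For the same budgets, one Lagrange multiplier and its Bellman function asymptotically solve the dual program for the remaining part of any optimal non-randomized strategy. In an inventory model with finitely many lot sizes, they solve it exactly after a finite time.

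\section{Introduction}\label{sec1}

Impulse control problems with functional constraints are usually treated by convex analysis. For a deterministic flow with discounted costs, the dual programs were constructed by Piunovskiy \cite{P} and by Piunovskiy and Zhang \cite{PZ}. The main duality theorem of \cite{P}, its Theorem 3, concerns a semicontinuous model with bounded costs, a fixed cost per impulse and a Slater point. It says that the dual program is solved by a Lagrange multiplier together with the corresponding Bellman function, and that there is no duality gap.

That theorem relies on randomization: the constraints hold on average over a lottery of trajectories, and the trajectory actually drawn may violate them. If one must choose a single sequence of impulse times and impulses, called below a {\sl plan}, then the problem is not convex and the gap can be positive. We ask how much of the theorem survives for plans.

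Roughly speaking, the gap is transient. Follow an optimal plan until time $T$, and consider the problem that remains, with the current state, the unspent budgets and costs measured in the money of time $T$. For almost every initial vector of budgets, the duality gap of this problem tends to zero, and a single multiplier works for all large $T$. The reason is that discounting magnifies the graph of the optimal value, as a function of the budgets, by the factor $e^{\alpha T}$. This function is monotone, so near almost every point its magnified graph becomes flat.

The relation to earlier work is as follows.
\begin{itemize}
\item Optimal mixtures of $J+1$ deterministic strategies were obtained in \cite{PZ,PZ2}. Randomization can be dispensed with in atomless Markov decision processes \cite{DP,FP}, but the transition probabilities of the present model are purely atomic.
\item Non-randomized strategies can be found by dynamic programming with the budgets included in the state \cite{CF}. Our results connect the optimal plans with the ordinary Lagrangian Bellman functions, which do not depend on the budgets.
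\item Duality gaps become negligible when many systems are added together \cite{AE,DX}, and integer programs with large right-hand sides follow their linear relaxations closely \cite{Go}. Here there is one system, and the discount rate and the budgets are fixed.
\item Fixing the first decisions and relaxing the rest is the idea behind Lagrangian bounds in branch-and-bound \cite{Ge}. Clarke \cite{Cl} used almost everywhere regularity of the value function to obtain first-order multiplier rules. In our setting it gives asymptotic {\sl global} optimality for the Lagrangian.
\item The analytic tools are classical in substance. Lemma \ref{l2} is a form of the theorem of Dorronsoro \cite{Do} (see also Jones \cite{Jo}). Differentiability of monotone functions of several variables is in \cite{CC}, and our reduction to Lipschitz functions follows the usual proofs of Stepanov's theorem \cite{Ma}. The counterexamples use a Takagi-type series, and spikes in the spirit of the example of Jones and Fang \cite{Fa}.
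\end{itemize}

To sum up, under the assumptions on the model made in Theorem 3 of \cite{P}, we extend that theorem to non-randomized strategies, asymptotically and for almost all budgets, and we find the exact integrability of the gap. Neither of the two restrictions can be removed. To the best of our knowledge, Theorem \ref{t1}(c) and Theorems \ref{t2}--\ref{t4} are new.

Sections \ref{sec2} and \ref{sec3} contain the model and the auxiliary results. The main theorems are stated in Section \ref{sec4} and shown to be sharp in Section \ref{sec5}. Section \ref{sec6} deals with an inventory model. All proofs are collected in the Appendix.

We write $\RR_+:=[0,\infty)$, $c^+:=\max\{c,0\}$ and $e^{-\infty}:=0$. In $\RR^J$, distances refer to the norm $|u|:=\max_j|u_j|$, the scalar product is $g\cdot u$, the unit vectors are $e_j$, ${\bf 1}:=(1,\ldots,1)$, and inequalities are componentwise. `Almost every' refers to Lebesgue measure.

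\section{Model description}\label{sec2}

The state space $\bf X$ and the space of impulses $\bf A$ are non-empty Borel subsets of Polish spaces. Between impulses the state follows a measurable flow $\phi:{\bf X}\times\RR_+\to{\bf X}$ with $\phi(x,0)=x$ and $\phi(x,s+t)=\phi(\phi(x,s),t)$. An impulse $a$ moves the state from $x$ to $l(x,a)$, where $l$ is measurable. For $j=0,1,\ldots,J$, with $J\ge1$, there are non-negative measurable cost rates $C^g_j(x)$ and impulse costs $C^I_j(x,a)$. The discount rate is $\alpha>0$.

An {\sl action} $b=(\theta,a)\in{\bf B}:=[0,\infty]\times{\bf A}$ means waiting for time $\theta$ and then applying $a$. If $\theta=\infty$, no further impulse is made. The one-step costs are
$$\bar C_j(x,b):=\int_0^\theta e^{-\alpha t}C^g_j(\phi(x,t))\,dt+e^{-\alpha\theta}C^I_j(\phi(x,\theta),a),$$
the last term being absent for $\theta=\infty$.

\begin{definition}
A {\sl plan} is a sequence $\omega=(b_1,b_2,\ldots)\in\Omega:={\bf B}^\infty$, where $b_i=(\theta_i,a_i)$. For a starting state $x_0$, put $t_0:=0$, $t_i:=\theta_1+\ldots+\theta_i$ and, while $t_i<\infty$, $x_i:=l(\phi(x_{i-1},\theta_i),a_i)$. The costs of the plan are
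\begin{equation}\label{e1}
\V_j(x_0,\omega):=\sum_{i\ge1:\ t_{i-1}<\infty}e^{-\alpha t_{i-1}}\bar C_j(x_{i-1},b_i),\qquad j=0,1,\ldots,J.
\end{equation}
A {\sl strategy} is a probability measure $\pi$ on $\Omega$, and $\V_j(x_0,\pi):=\int\V_j(x_0,\omega)\pi(d\omega)$.
\end{definition}

These strategies have the same costs as those of \cite{P}. The stochastic kernels used there, evaluated along the histories that avoid the cemetery, define a measure on $\Omega$, and every measure arises in this way by disintegration. We write $\V:=(\V_1,\ldots,\V_J)$. A plan with $\theta_1=\infty$ is called {\sl idle}.

\begin{condition}\label{c1}
The space $\bf A$ is compact, $l(\phi(x,\theta),a)$ is continuous on ${\bf X}\times\RR_+\times{\bf A}$, and all the functions $\bar C_j$ are lower semicontinuous on ${\bf X}\times{\bf B}$.
\end{condition}

\begin{condition}\label{c2}
There are constants $\delta>0$ and ${\cal C}<\infty$ such that $C^I_0\ge\delta$ and $C^g_j,C^I_j\le{\cal C}$ for all $j$.
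\end{condition}

These are the semicontinuity assumption and Condition 5 of \cite{P}. By Proposition 1 of \cite{P}, Condition \ref{c1} holds if $\bf A$ is compact, $\phi$ and $l$ are continuous, and all $C^g_j$, $C^I_j$ are lower semicontinuous.

\section{Dual program and auxiliary results}\label{sec3}

For a state $x$ and a vector of {\sl budgets} $d\in\RR^J$, the problem under study is
\begin{equation}\label{e2}
\mbox{Minimize }\ \V_0(x,\omega)\ \mbox{ over plans }\omega\ \mbox{ subject to }\ \V(x,\omega)\le d.
\end{equation}
Its value is $v(x,d)$, with $\inf\emptyset:=\infty$. We fix the initial state $x_0$ and write $v(d):=v(x_0,d)$.

For $g\in\RR^J_+$, the Lagrangian and the Bellman function are
$$L_g(x,\omega):=\V_0(x,\omega)+g\cdot\V(x,\omega),\qquad W_g(x):=\inf_\omega L_g(x,\omega),$$
with $0\cdot\infty:=0$. A plan attaining the infimum is called {\sl $g$-optimal}. The dual program of \cite{P} is to maximize $W(x)-g\cdot d$ over $g\in\RR^J_+$ and over bounded measurable solutions $W$ of the Bellman inequality for the cost $\bar C_0+\sum_jg_j\bar C_j$. It is shown there that, for a fixed $g$, the best choice is $W=W_g$. We therefore use the dual program in its reduced form, with the value
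\begin{equation}\label{e3}
\bar v(x,d):=\sup_{g\in\RR^J_+}\{W_g(x)-g\cdot d\}.
\end{equation}

\begin{lemma}\label{l1}
Suppose Conditions \ref{c1} and \ref{c2} hold, and let $x\in{\bf X}$.
\begin{itemize}
\item[(a)] All the costs of an idle plan are at most ${\cal C}/\alpha$. Every plan satisfies $\V_j\le{\cal C}/\alpha+({\cal C}/\delta)\V_0$ for all $j$. If $\V_0<\infty$, then $t_i\to\infty$.
\item[(b)] There is a $g$-optimal plan for each $g\in\RR^J_+$. Problem (\ref{e2}) has an optimal plan whenever $v(x,d)<\infty$. The function $v(x,\cdot)$ is lower semicontinuous and non-increasing in each coordinate.
\item[(c)] $\bar v(x,d)$ is the infimum of $\V_0(x,\pi)$ over the strategies with $\V(x,\pi)\le d$.
\end{itemize}
\end{lemma}

Item (c) is the absence of a gap for randomized strategies. It is a standard consequence of compactness, and we prove it only because we need it for all $x$ and $d$.

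For a function $f$ that is bounded on the cube $\{d+u:|u|\le\rho\}$, put
$$\beta_f(d,\rho):=\frac1\rho\ \min_{\ell\ \rm affine}\ \sup_{|u|\le\rho}|f(d+u)-\ell(u)|.$$
We call a finite exponent $p$ {\sl admissible} if $p\ge2$ and $p>J$.

\begin{lemma}\label{l2}
If $F:\RR^J\to\RR$ is Lipschitz and $p$ is admissible, then $\int_0^1\beta_F(d,\rho)^p\,\frac{d\rho}{\rho}<\infty$ for almost every $d$.
\end{lemma}

\begin{definition}
A vector $d$ is {\sl regular} if $v$ is finite near $d$, is differentiable at $d$, and, for some $\rho_0>0$, satisfies $\int_0^{\rho_0}\beta_v(d,\rho)^p\,\frac{d\rho}{\rho}<\infty$ for all admissible $p$.
\end{definition}

\begin{lemma}\label{l3}
Under Conditions \ref{c1} and \ref{c2}, almost every $d$ with $v(d)<\infty$ is regular.
\end{lemma}

\section{Dual programs for non-randomized strategies}\label{sec4}

Let $\omega$ be a plan with $\V_0(x_0,\omega)<\infty$ and let $T\ge0$. The number $n$ of impulses made strictly before $T$ is finite. The state at time $T$ and the {\sl tail} of the plan are
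$$x(T):=\phi(x_n,T-t_n),\qquad\omega^T:=((t_{n+1}-T,a_{n+1}),b_{n+2},b_{n+3},\ldots).$$
Let $P_j(T)$ be the discounted $j$-th cost accumulated on $[0,T)$, and $P:=(P_1,\ldots,P_J)$. By the semigroup property, following $\omega$ on $[0,T)$ and then any plan $\omega'$ gives a plan with the costs
\begin{equation}\label{e4}
P_j(T)+e^{-\alpha T}\V_j(x(T),\omega'),\qquad j=0,1,\ldots,J.
\end{equation}
For $\omega'=\omega^T$ this is $\omega$ itself. If $\omega'$ is drawn at random, we say that the resulting strategy {\sl does not randomize before $T$}. The unspent budgets are
$$r(T):=e^{\alpha T}(d-P(T)),$$
and problem (\ref{e2}) for the pair $(x(T),r(T))$ is called the {\sl residual problem}.

The program of depth $T$ fixes the decisions on $[0,T)$ and dualizes the residual problem:
\begin{eqnarray}
v_T(d)&:=&\inf_\omega\ \sup_{g\in\RR^J_+}\left\{P_0(T)+g\cdot(P(T)-d)+e^{-\alpha T}W_g(x(T))\right\}\label{e5}\\
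&=&\inf_\omega\left\{P_0(T)+e^{-\alpha T}\bar v(x(T),r(T))\right\}.\nonumber
\end{eqnarray}
Here $\omega$ runs over the plans with $\V_0(x_0,\omega)<\infty$. At $T=0$ this is the dual program (\ref{e3}).

\begin{theorem}\label{t1}
Suppose Conditions \ref{c1} and \ref{c2} hold.
\begin{itemize}
\item[(a)] For all $d$ and $T$, $v_T(d)$ is the infimum of $\V_0(x_0,\pi)$ over the strategies that satisfy $\V(x_0,\pi)\le d$ and do not randomize before $T$.
\item[(b)] For all $d$, $v_T(d)\uparrow v(d)$ as $T\to\infty$.
\item[(c)] For each regular $d$, and hence for almost every $d$ with $v(d)<\infty$, the function
$$E(T):=e^{\alpha T}(v(d)-v_T(d))$$
satisfies
$$\lim_{T\to\infty}E(T)=0\qquad\mbox{and}\qquad\int_0^\infty E(T)^p\,dT<\infty\ \mbox{ whenever }p\ge2\mbox{ and }p>J.$$
\end{itemize}
\end{theorem}

The costs incurred after time $T$ are themselves of order $e^{-\alpha T}$. Item (c) says that the benefit of randomizing after time $T$ is negligible even on this scale. The next theorem is the corresponding multiplier rule.

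\begin{theorem}\label{t2}
Suppose Conditions \ref{c1} and \ref{c2} hold. Let $d$ be regular, let $g:=-\nabla v(d)$, and let $\omega$ be any optimal plan for $(x_0,d)$. Denote the duality gap of the residual problem, and the error of the dual pair $(W_g,g)$ in that problem, by
\begin{eqnarray*}
\Gamma(T)&:=&v(x(T),r(T))-\bar v(x(T),r(T)),\\
R(T)&:=&v(x(T),r(T))-\left[W_g(x(T))-g\cdot r(T)\right].
\end{eqnarray*}
\begin{itemize}
\item[(a)] We have $g\in\RR^J_+$. For every $T$, the tail $\omega^T$ solves the residual problem and satisfies the complementary slackness condition $g\cdot(r(T)-\V(x(T),\omega^T))=0$. Consequently,
\begin{equation}\label{e6}
R(T)=L_g(x(T),\omega^T)-W_g(x(T)).
\end{equation}
\item[(b)] $0\le\Gamma(T)\le R(T)\to0$ as $T\to\infty$, uniformly over the optimal plans.
\item[(c)] $\Gamma(T)\le E(T)$, so that $\int_0^\infty\Gamma(T)^p\,dT<\infty$ for all admissible $p$.
\item[(d)] If $\omega$ makes infinitely many impulses but uses only finitely many different pairs $(x_{i-1},b_i)$, then $R(T)=0$ for all large $T$.
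\end{itemize}
\end{theorem}

When $R(T)=0$, the pair $(W_g,g)$ solves the dual program of the residual problem exactly, and the plan $\omega^T$ is optimal in that problem even among randomized strategies. In general, item (c) shows that the total time during which the gap exceeds $\varepsilon$ is $O(\varepsilon^{-p})$ for every admissible $p$.

\section{Sharpness of the estimates}\label{sec5}

For $d\in(0,1)^J$ with no dyadic rational coordinate, let $Q_n(d)$ be the closed dyadic cube of side $2^{-n}$ containing $d$. For a function $F$ on $[0,1]^J$, put
$$G_n(d):=2^n\sup\{F(d)-\lambda F(y)-(1-\lambda)F(z)\}\ge0,$$
where the supremum is over $y,z\in Q_n(d)$ and $\lambda\in[0,1]$ with $\lambda y+(1-\lambda)z=d$.

\begin{lemma}\label{l4}
Let $F$ be $2$-Lipschitz on $[0,1]^J$. There is a model satisfying Conditions \ref{c1} and \ref{c2} in which $v(d)=F(d)-3\sum_jd_j+{\rm const}$ on $[0,1]^J$, and in which, for every $d\in(0,1)^J$ with no dyadic rational coordinate, the Slater condition holds, the optimal plan is unique, and
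$$\Gamma(T)\ge G_n(d)\qquad\mbox{for }n<T\le n+1,\quad n=0,1,\ldots.$$
\end{lemma}

Here the Slater condition means that a plan with finite costs satisfies all the constraints strictly.

\begin{theorem}\label{t3}
Let $J\ge1$.
\begin{itemize}
\item[(a)] There are a model satisfying Conditions \ref{c1} and \ref{c2}, and a set of budget vectors of positive measure, on which
$$\int_0^\infty\Gamma(T)^p\,dT=\int_0^\infty E(T)^p\,dT=\infty$$
for every $p>0$ that is not admissible.
\item[(b)] There are a model satisfying Conditions \ref{c1} and \ref{c2}, and a budget vector satisfying the Slater condition, for which $E(T)\ge\Gamma(T)\ge1/3$ for all $T>0$.
\end{itemize}
\end{theorem}

Thus the range of exponents is exact, the gap need not vanish in finite time, and `almost every' cannot be replaced by `every'.

\begin{remark}
The multiplier in Theorem \ref{t2} need not solve the dual program at time zero. Take $J=1$ and $F(z)=-z^2$ in the model constructed for Lemma \ref{l4}. Then $W_g(x_0)=\min\{0,g-4\}+{\rm const}$, so for $d\in(0,1)$ program (\ref{e3}) is solved only by $g=4$, whereas $-v'(d)=3+2d$.
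\end{remark}

\section{Inventory model}\label{sec6}

We consider a version of the model in Section 6 of \cite{P} with any number of constraints and with general ordering costs. The state is the stock $x\in{\bf X}=\RR_+$, and $x_0=0$. The data are
\begin{itemize}
\item the demand rate $D>0$, so that $\phi(x,t)=(x-Dt)^+$;
\item a compact set ${\bf A}\subset(0,\infty)$ of lot sizes, with $l(x,a)=x+a$;
\item continuous ordering costs $C^I_j(x,a)=K_j(a)\ge0$, with $K_0>0$;
\item holding cost rates $C^g_j(x)=H_j(x)$ for $x>0$, where $H_j\ge0$ is bounded, continuous and non-decreasing on $\RR_+$;
\item shortage cost rates $C^g_j(0)=s_j\ge0$.
\end{itemize}
The functions $\bar C_j$ are continuous by dominated convergence, so Conditions \ref{c1} and \ref{c2} hold.

For a given $g\in\RR^J_+$, put $K:=K_0+\sum_jg_jK_j$, and define $H$ and $s$ in the same way. The equivalent cost rate of a lot $a$ and the best available rate are
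$$\varrho(a):=\frac{\alpha}{1-e^{-\alpha a/D}}\left(K(a)+\int_0^{a/D}e^{-\alpha t}H(a-Dt)\,dt\right),\qquad\varrho^*:=\min\Big\{s,\ \min_{a\in{\bf A}}\varrho(a)\Big\}.$$
The minimizers of $\varrho$ are the discounted economic order quantities for the prices $g$.

\begin{theorem}\label{t4}
Let $d$ be regular, let $g:=-\nabla v(d)$, and let $\omega$ be an optimal plan.
\begin{itemize}
\item[(a)] Orders are placed only at zero stock. If there are infinitely many orders, then $\varrho(a_i)\to\varrho^*$. If $s>\varrho^*$, then there are infinitely many orders, and all but finitely many are placed at the moment the stock runs out.
\item[(b)] If $\bf A$ is finite, then $\Gamma(T)=R(T)=0$ for all large $T$.
\end{itemize}
\end{theorem}

So the waiting at zero stock observed in \cite{P} can continue indefinitely only if, at the prices $g$, shortage is no more expensive than the best lot.

The initial gap can be positive. Let $J=1$, $\alpha=D=1$, $H_0=H_1=0$, $s_0=s_1=10$ and ${\bf A}=\{2,3\}$, with
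$$(K_0(2),K_1(2))=(1-e^{-2})(1,2),\qquad(K_0(3),K_1(3))=(1-e^{-3})(2,1).$$
For $g=1$ we have $\varrho(2)=\varrho(3)=3<s$. By the first two paragraphs of the proof of Theorem \ref{t4}, every plan satisfies $\V_0+\V_1\ge3$, with equality only if it orders at time zero and then exactly when the stock runs out. For such a plan, $\V_1$ is a weighted average of ones and twos whose first weight exceeds $2/3$, so $\V_1\notin[4/3,5/3]$. Hence $v(d)>3-d$ for all $d\in[4/3,5/3]$, while mixing the two plans with constant lots gives the value $3-d$. By Theorem \ref{t4}(b), for almost all these $d$ the gap disappears in finite time.

\section{Conclusion}

In a semicontinuous model with bounded costs and a fixed cost per impulse, the Lagrangian Bellman functions describe the late behaviour of optimal non-randomized strategies for almost all feasible budgets. Along such a strategy the duality gap tends to zero, and its $p$-th power is integrable for $p\ge2$, $p>J$. No other exponent works in all models. In the inventory model with finitely many lot sizes, exact strong duality is restored after a finite time.

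\section*{Appendix}

\underline{Proof of Lemma \ref{l1}.}
(a) The running part of each cost is at most ${\cal C}/\alpha$. The impulse part is at most ${\cal C}\sum_{i\ge1}e^{-\alpha t_i}$, and $\delta\sum_{i\ge1}e^{-\alpha t_i}\le\V_0$.

(b) The space $\Omega$ is compact and metrizable. On the open set $\{t_{i-1}<\infty\}$, the state $x_{i-1}$ depends continuously on $\omega$. So the $i$-th term of (\ref{e1}) is non-negative and lower semicontinuous there, and it is zero elsewhere. Hence each $\V_j(x,\cdot)$ is lower semicontinuous, and the minima are attained. If $d^n\to d$ and $v(x,d^n)\le c<\infty$, a limit point of the corresponding optimal plans shows that $v(x,d)\le c$. Monotonicity is clear.

(c) A feasible strategy satisfies $\V_0(x,\pi)\ge\int L_g(x,\omega)\pi(d\omega)-g\cdot d\ge W_g(x)-g\cdot d$. For the opposite inequality, let $Z\subset\RR_+^{J+1}$ be the set of vectors $(z_0,z)\ge(\V_0(x,\pi),\V(x,\pi))$, where $\pi$ runs over all strategies. This set is non-empty and convex. It is closed because the strategies form a weakly compact set on which the costs are lower semicontinuous.

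If a real number $c$ is smaller than the infimum in (c), then $(c,d)\notin Z$. Hence
$$g_0c+g\cdot d<\inf_Z\,(g_0z_0+g\cdot z)$$
for some $(g_0,g)$, which is non-negative since $Z+\RR_+^{J+1}=Z$. A small increase of $g_0$ preserves the strict inequality, so we may normalize $g_0=1$. A $g$-optimal plan has finite costs by (a), so the right-hand side is at most $W_g(x)$. Thus $c<\bar v(x,d)$. \hfill$\square$\bigskip

\underline{Proof of Lemma \ref{l2}.}
Since $\beta_F$ is bounded and only small $\rho$ matter, we may multiply $F$ by a cut-off function and assume that it has compact support. Below, $C$ denotes constants independent of $k$ and $n$.

Let $\eta$ be an even smooth function with compact support and integral one. Put $\eta_k(y):=2^{kJ}\eta(2^ky)$ and $F_k:=F*(\eta_{k+1}-\eta_k)$. Then $F=F*\eta_0+\sum_{k\ge0}F_k$, and the series converges uniformly. Define
$$\psi_k(y):=\sup_{|z-y|\le2^{-k}}\left(2^k|F_k(z)|+2^{-k}|\nabla^2F_k(z)|\right).$$
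As $F$ is Lipschitz, $\psi_k\le C$.

Apply the Sobolev embedding $H^{J+2}\subset C^2$ on $[-1,1]^J$ to the function $\zeta\mapsto2^kF_k(y+2^{-k}\zeta)$, integrate in $y$, and use the Plancherel theorem. This gives
$$\|\psi_k\|_2^2\le C\sum_{i=0}^{J+2}2^{2k(1-i)}\|\nabla^iF_k\|_2^2\le C\int|\xi|^2|\hat F(\xi)|^2\chi(2^{-k}\xi)\,d\xi,$$
where $\chi(\zeta):=|\zeta|^{-2}(1+|\zeta|)^{2J+4}|\hat\eta(\zeta/2)-\hat\eta(\zeta)|^2$. The function $\hat\eta$ is even, smooth and rapidly decreasing, so $\chi(\zeta)\le C\min\{|\zeta|^2,|\zeta|^{-2}\}$ and $\sum_k\chi(2^{-k}\xi)\le C$. Therefore $\sum_k\|\psi_k\|_2^2\le C\|\nabla F\|_2^2<\infty$. Since $p\ge2$ and $\psi_k\le C$,
\begin{equation}\label{e7}
\sum_{k\ge0}\|\psi_k\|_p^p<\infty.
\end{equation}

Fix $n\ge0$. For $k\le n$, Taylor's formula gives $\beta_{F_k}(d,2^{-n})\le C2^{k-n}\psi_k(d)$. In the same way, $\|\beta_{F*\eta_0}(\cdot,2^{-n})\|_p\le C2^{-n}$.

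For $k>n$ and $|z-d|\le2^{-n}$, we have $\psi_k(y)\ge2^k|F_k(z)|$ whenever $|y-z|\le2^{-k}$. Approximating $F_k$ by the zero function, we obtain
$$\beta_{F_k}(d,2^{-n})^p\le2^{(n-k)p}\,2^{kJ}\int_{|y-d|\le2^{1-n}}\psi_k(y)^p\,dy.$$
Integration in $d$ yields $\|\beta_{F_k}(\cdot,2^{-n})\|_p\le C2^{-(k-n)(1-J/p)}\|\psi_k\|_p$.

The quantity $\beta_f$ is a seminorm in $f$, continuous under uniform convergence. Hence
$$\|\beta_F(\cdot,2^{-n})\|_p\le C2^{-n}+C\sum_{k\ge0}2^{-|k-n|(1-J/p)}\|\psi_k\|_p.$$
Since $p>J$, Young's inequality for sequences and (\ref{e7}) show that $\sum_n\|\beta_F(\cdot,2^{-n})\|_p^p<\infty$. So $\sum_n\beta_F(d,2^{-n})^p<\infty$ for almost every $d$. Finally, $\beta_F(d,\rho)\le2\beta_F(d,2^{-n})$ for $2^{-n-1}<\rho\le2^{-n}$. \hfill$\square$\bigskip

\underline{Proof of Lemma \ref{l3}.}
The function $v$ is Borel, and it is monotone along every line parallel to $\bf 1$. By Lebesgue's theorem on monotone functions and Fubini's theorem, for almost every $d$ with $v(d)<\infty$,
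$$\limsup_{n\to\infty}\ n\,[v(d-{\bf 1}/n)-v(d+{\bf 1}/n)]<\infty.$$
Moreover, $v(d+{\bf 1}/n)\le v(d+u)\le v(d-{\bf 1}/n)$ for $|u|\le1/n$. So each such $d$ belongs to one of the sets
$$Z_m:=\{d:\ v(d)<\infty,\ |v(d+u)-v(d)|\le m|u|\mbox{ for all }|u|\le1/m\},\qquad m=1,2,\ldots.$$
It is therefore enough to prove that almost every point of a non-empty set $Z\subset Z_m$ of diameter at most $1/(2m)$ is regular.

The restriction of $v$ to $Z$ is $m$-Lipschitz. Extend it to an $m$-Lipschitz function $F$ on $\RR^J$, and put $h:={\rm dist}(\cdot,Z)$. If $d\in Z$ and $|y-d|\le1/(2m)$, then $|v(y)-F(y)|\le2m|y-z|$ for every $z\in Z$. Thus
\begin{equation}\label{e8}
|v(y)-F(y)|\le2m\,h(y).
\end{equation}

At almost every $d\in Z$, both $F$ and $h$ are differentiable, by Rademacher's theorem, and satisfy the conclusion of Lemma \ref{l2} for all admissible $p$. (It suffices to consider rational $p$, because $\beta_F$ and $\beta_h$ are bounded.) Take such a point $d$. Since $h\ge0=h(d)$, we have $\nabla h(d)=0$, and (\ref{e8}) shows that $v$ is differentiable at $d$. Second differences of affine functions vanish, so for $|u|\le\rho$,
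$$h(d+u)\le h(d+u)+h(d-u)-2h(d)\le4\rho\beta_h(d,\rho).$$
By (\ref{e8}), $\beta_v(d,\rho)\le\beta_F(d,\rho)+8m\beta_h(d,\rho)$ for $\rho\le1/(2m)$. Hence $d$ is regular. \hfill$\square$\bigskip

\underline{Proof of Theorem \ref{t1}.}
(a) By (\ref{e4}), a strategy that follows $\omega$ on $[0,T)$ and then continues with $\pi'$ is feasible if and only if $\V(x(T),\pi')\le r(T)$. Apply Lemma \ref{l1}(c) to $(x(T),r(T))$ and take the infimum over $\omega$.

(b) For fixed $\omega$ and $g$, the number $P_0(T)+g\cdot P(T)+e^{-\alpha T}W_g(x(T))$ is the minimum of $L_g(x_0,\cdot)$ over the plans that agree with $\omega$ on $[0,T)$. It is non-decreasing in $T$ and at most $L_g(x_0,\omega)$. So $v_T(d)$ is non-decreasing in $T$, and $0\le v_T(d)\le v(d)$.

Suppose the supremum in (\ref{e5}) is finite for a plan $\omega$. Since $W_g\ge0$, we must have $P(T)\le d$, and the supremum is at least $P_0(T)$. Continuing with an idle plan after time $T$, we obtain
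\begin{equation}\label{e9}
v(d+\varepsilon_T{\bf 1})\le P_0(T)+\varepsilon_T,\qquad\mbox{where }\ \varepsilon_T:={\cal C}e^{-\alpha T}/\alpha.
\end{equation}
Hence $v_T(d)\ge v(d+\varepsilon_T{\bf 1})-\varepsilon_T$, and the lower semicontinuity of $v$ completes the proof of (b).

(c) Let $d$ be regular and put $\Lambda:=1-\nabla v(d)\cdot{\bf 1}$. If $g\in\RR^J_+$ and $g\cdot{\bf 1}\le\Lambda$, comparison with an idle plan gives $W_g\le(1+\Lambda){\cal C}/\alpha$. By Lemma \ref{l1}(a), there is $M>0$ such that, for all these $g$ and all starting states, every cost of a $g$-optimal plan is at most $M$.

Let $T$ be large, $\rho:=Me^{-\alpha T}$ and $\beta:=\beta_v(d,\rho)$. By differentiability, $\beta\to0$ as $T\to\infty$. Let $-\gamma$ be the gradient of a best affine approximation in the definition of $\beta$. Then
$$|v(d+u)-v(d)+\gamma\cdot u|\le2\rho\beta,\qquad|u|\le\rho.$$
Taking $u=\rho e_j$, we see that $\gamma\to-\nabla v(d)$ as $T\to\infty$ and, by the monotonicity of $v$, that $\gamma_j\ge-2\beta$. So for large $T$ the vector $\gamma^+$ of positive parts satisfies $\gamma^+\cdot{\bf 1}\le\Lambda$ and
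\begin{equation}\label{e10}
v(d+u)\ge v(d)-\gamma^+\cdot u-2(J+1)\rho\beta,\qquad|u|\le\rho.
\end{equation}

Take any plan $\omega$ for which the supremum in (\ref{e5}) is finite, so that $r:=r(T)\ge0$. Put
$$g_j:=\gamma_j^+\,\II\{r_j\le M\},\qquad j=1,\ldots,J.$$
Let $\omega'$ be $g$-optimal from $x(T)$, with costs $w_0$ and $w=(w_1,\ldots,w_J)$. All of them lie in $[0,M]$. Define
$$u_j:=e^{-\alpha T}(w_j-\min\{r_j,M\}),\qquad j=1,\ldots,J.$$
Then $|u|\le\rho$ and $P(T)+e^{-\alpha T}w\le d+u$. By (\ref{e4}),
$$P_0(T)+e^{-\alpha T}w_0\ge v(d+u).$$
Also $\gamma^+\cdot u\le e^{-\alpha T}g\cdot(w-r)$, because $u_j\le0$ when $r_j>M$. Combining these inequalities with (\ref{e10}) and with $w_0+g\cdot w=W_g(x(T))$, we get
$$P_0(T)+e^{-\alpha T}[W_g(x(T))-g\cdot r]\ge v(d)-2(J+1)\rho\beta.$$
The right-hand side does not depend on $\omega$. Therefore, for all large $T$,
$$0\le E(T)\le2(J+1)M\,\beta_v(d,Me^{-\alpha T}).$$
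The function $E$ is bounded on bounded intervals, and the substitution $\rho=Me^{-\alpha T}$ turns $dT$ into $d\rho/(\alpha\rho)$. Both claims now follow from the regularity of $d$. \hfill$\square$\bigskip

\underline{Proof of Theorem \ref{t2}.}
(a) The monotonicity of $v$ gives $g\ge0$. If $\V_j(x_0,\omega)<d_j$, then $v(d-\varepsilon e_j)=v(d)$ for small $\varepsilon>0$, so $g_j=0$. Complementary slackness follows, because
$$r(T)-\V(x(T),\omega^T)=e^{\alpha T}(d-\V(x_0,\omega)).$$
This identity also shows that $\omega^T$ is feasible in the residual problem. A better feasible plan would improve $\omega$, by (\ref{e4}). So $v(x(T),r(T))=\V_0(x(T),\omega^T)$, and (\ref{e6}) follows.

(b) The inequalities $0\le\Gamma\le R$ follow from Lemma \ref{l1}(c) and (\ref{e3}). Inequality (\ref{e9}) applies to $\omega$ and gives
$$\V_0(x(T),\omega^T)=e^{\alpha T}(v(d)-P_0(T))\le e^{\alpha T}\left(v(d)-v(d+\varepsilon_T{\bf 1})+\varepsilon_T\right).$$
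The right-hand side is bounded in $T$, since $v$ is differentiable at $d$. By Lemma \ref{l1}(a), all the costs of $\omega^T$ are bounded, uniformly in $T$ and in the optimal plan $\omega$. The same is true for a plan $\omega'$ that is $g$-optimal from $x(T)$.

Put $u:=e^{-\alpha T}(\V(x(T),\omega')-\V(x(T),\omega^T))$, so that $|u|=O(e^{-\alpha T})$. Replacing the tail $\omega^T$ by $\omega'$ produces a plan that is feasible for the budgets $d+u$. Hence
$$v(d+u)\le v(d)+e^{-\alpha T}\left(\V_0(x(T),\omega')-\V_0(x(T),\omega^T)\right).$$
Together with (\ref{e6}), this gives
$$R(T)\le e^{\alpha T}\,[v(d)-g\cdot u-v(d+u)].$$
The bracket is $o(e^{-\alpha T})$ by differentiability, uniformly in $\omega$.

(c) Subtract the inequality $v_T(d)\le P_0(T)+e^{-\alpha T}\bar v(x(T),r(T))$ from the equality $v(d)=P_0(T)+e^{-\alpha T}v(x(T),r(T))$. This gives $\Gamma\le E$, and regularity of $d$ is not used in this step. The function $e^{-\alpha T}\Gamma(T)$ is monotone by the proof of Theorem \ref{t1}(b), so $\Gamma$ is measurable. Now apply Theorem \ref{t1}(c).

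(d) Put
$$\sigma_i:=\bar C_0(x_{i-1},b_i)+\sum_{j=1}^Jg_j\bar C_j(x_{i-1},b_i)+e^{-\alpha\theta_i}W_g(x_i)-W_g(x_{i-1})\ge0.$$
Compare $\omega^{t_i}$ with the plan that makes the same impulses up to the $i$-th one and is $g$-optimal afterwards. By (\ref{e6}),
$$R(t_i)\ge L_g(x_i,(b_{i+1},b_{i+2},\ldots))-W_g(x_i)\ge\sigma_{i+1}.$$
So $\sigma_i\to0$. The numbers $\sigma_i$ take finitely many values, and hence vanish for all $i$ larger than some $n$. The function $W_g$ is bounded and $t_i\to\infty$, so the sum $\sum_{i>n}e^{-\alpha(t_{i-1}-t_n)}\sigma_i=0$ telescopes to $L_g(x_n,(b_{n+1},\ldots))-W_g(x_n)$. Thus $(b_{n+1},\ldots)$ is $g$-optimal from $x_n$. Its tails are also $g$-optimal, by (\ref{e4}), and so $R(T)=0$ for $T>t_n$. \hfill$\square$\bigskip

\underline{Proof of Lemma \ref{l4}.}
Put $f(z):=F(z)-3\sum_jz_j$, $\kappa:=3J+3$ and $\alpha:=\ln2$. The function $f$ is $(\kappa-1)$-Lipschitz and strictly decreasing in each coordinate.

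The states are pairs $(Q,\tau)$, where $\tau\in\RR_+$ and $Q=q+2^{-n}[0,1]^J$ is a dyadic subcube of $[0,1]^J$. The countable set of cubes has the discrete topology. Let
$$x_0:=([0,1]^J,0),\quad{\bf A}:=\{0,1\}^J,\quad\phi((Q,\tau),t):=(Q,\tau+t),\quad l((Q,\tau),a):=(Q_a,0),$$
where $Q_a:=q+2^{-n-1}(a+[0,1]^J)$. Define
$$c_0(Q,a):=\kappa+2^{n+1}\left(f(q+2^{-n-1}a)-f(q)\right)\in[1,2\kappa],$$
let $c_j(Q,a)$ be the $j$-th coordinate of $a$ for $j\ge1$, and put
$$C^I_j((Q,\tau),a):=c_j(Q,a)+5\kappa\,\II\{\tau\ne1\},\qquad C^g_j(Q,\tau):=5\kappa\alpha\,\II\{\tau>1\},\qquad j=0,\ldots,J.$$
These functions are bounded and lower semicontinuous, and Conditions \ref{c1} and \ref{c2} hold.

Call a plan {\sl punctual} if all $\theta_i=1$. From a state $(Q,0)$, each cost of a punctual plan is at most $2\kappa$. Each one-step cost of an action with $\theta\ne1$ is at least $5\kappa/2$: for $\theta<1$ this is due to the impulse cost, and for $\theta>1$ the cost is at least $5\kappa(1/2-2^{-\theta})+5\kappa2^{-\theta}$. So a non-punctual plan is improved in all its costs by switching to a punctual one at its first deviation.

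A punctual plan with impulses $a_1,a_2,\ldots$ determines the point $z:=\sum_i2^{-i}a_i$, and every $z\in[0,1]^J$ occurs. Telescoping gives
$$\V(x_0,\omega)=z,\qquad\V_0(x_0,\omega)=\kappa+f(z)-f(0).$$
This proves the formula for $v$, and the point $z=0$ provides the Slater condition. The optimal plan has $z=d$, and it is unique if no coordinate of $d$ is a dyadic rational.

For $n<T\le n+1$, the punctual plans that agree with the optimal one on $[0,T)$ produce all points of $Q_n(d)$. If $d=\lambda y+(1-\lambda)z$ with $y,z\in Q_n(d)$, the corresponding mixture of two tails is feasible in the residual problem. Its objective is lower than $v(x(T),r(T))$ by $2^T(F(d)-\lambda F(y)-(1-\lambda)F(z))$. By Lemma \ref{l1}(c), $\Gamma(T)\ge G_n(d)$. \hfill$\square$\bigskip

\underline{Proof of Theorem \ref{t3}.}
We use the models of Lemma \ref{l4}, and recall that $\Gamma\le E$ whether or not $d$ is regular.

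(a) It is enough to find $F$ such that, on a set of positive measure, $\sum_nG_n(d)^p=\infty$ for all non-admissible $p$. We regard $d$ as uniformly distributed on $[0,1]^J$, so that its binary digits are independent. By the three series theorem, a series of independent $[0,1]$-valued random variables diverges almost surely if the series of their means diverges.

{\sl The case $J=1$.} Let $\gamma_k:=c\,(k+2)^{-1/2}/\ln(k+2)$, $k\ge0$, with $c>0$ chosen so that $\sum_k\gamma_k^2=1/2$. Then $\sum_k\gamma_k^p=\infty$ for $p<2$. Let $\xi_k(z)$ be $1$ or $-1$ according as the $k$-th binary digit of $z$ is $0$ or $1$. Put
$$S_k:=\sum_{i=0}^{k-1}\gamma_i\xi_{i+1},\qquad\tilde\gamma_k:=\gamma_k\,\II\{|S_i|<1\mbox{ for all }i\le k\},\qquad F(z):=\sum_{k\ge0}\tilde\gamma_k(z)\,2^{-k}\,{\rm dist}(2^kz,\ZZ).$$
The function $\tilde\gamma_k$ is constant inside each dyadic interval of length $2^{-k}$. So the $k$-th term of $F$ is continuous and piecewise linear, with slope $\tilde\gamma_k\xi_{k+1}$. The slopes of the partial sums are the sums $S_k$ stopped on leaving $(-1,1)$. Hence $F$ is $2$-Lipschitz. By Kolmogorov's inequality, with probability at least $1/2$ we have $\tilde\gamma_k(d)=\gamma_k$ for all $k$.

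On $Q_n(d)$, the terms with $k<n$ are affine, while those with $k\ge n$ are non-negative and vanish at the endpoints. Taking the endpoints as $y$ and $z$, we get
$$G_n(d)\ge\tilde\gamma_n(d)\,{\rm dist}(2^nd,\ZZ)\ge\tfrac14\,\tilde\gamma_n(d)\,\II\{\xi_{n+1}(d)\ne\xi_{n+2}(d)\}.$$
The events on the right are independent and have probability $1/2$. So, on a set of measure at least $1/2$, $\sum_nG_n(d)^p=\infty$ for all rational $p\in(0,2)$, and therefore for all $p\in(0,2)$.

{\sl The case $J\ge2$.} The non-admissible exponents are $p\le J$, and it suffices to treat $p=J$. Let $m_1,m_2,\ldots$ be a sequence in which every integer $m>2^{J+1}$ appears $\lfloor2^{Jm}/m^2\rfloor$ times, and no other number appears. Then
\begin{equation}\label{e11}
\sum_k2^{J(1-m_k)}\le\frac12,\qquad\sum_km_k2^{-Jm_k}=\infty.
\end{equation}
Put $n_1:=0$, $n_{k+1}:=n_k+m_k$ and
$$F(z):=-\sup_k\left(2^{-n_{k+1}}-{\rm dist}(z,2^{-n_k}\ZZ^J)\right)^+.$$
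This function is $1$-Lipschitz and non-positive. By the first relation in (\ref{e11}), $F(d)=0$ with probability at least $1/2$.

Write $d=\sum_i2^{-i}a_i$ with $a_i\in\{0,1\}^J$. Let $N_k$ be the number of consecutive zero vectors at the beginning of the block $a_{n_k+1},\ldots,a_{n_{k+1}}$. Suppose that $F(d)=0$ and $N_k\ge1$, and let $n:=n_k+N_k-1$. The lowest vertex $q$ of $Q_n(d)$ belongs to $2^{-n_k}\ZZ^J$, so $F(q)\le-2^{-n_{k+1}}$. Since $a_{n+1}=0$, the point $2d-q$ also lies in $Q_n(d)$. As $d$ is the midpoint of these two points,
$$G_n(d)\ge2^{n-1-n_{k+1}}=2^{N_k-m_k-2}.$$
Different $k$ give different $n$. So, whenever $F(d)=0$,
$$\sum_nG_n(d)^J\ge4^{-J}\sum_kY_k,\qquad\mbox{where }\ Y_k:=2^{J(N_k-m_k)}\,\II\{N_k\ge1\}\in[0,1].$$
The variables $Y_k$ are independent. For $1\le i\le m_k$, the probability that $N_k=i$ is at least $2^{-Ji}/2$. Hence the mean of $Y_k$ is at least $m_k2^{-Jm_k}/2$. By the second relation in (\ref{e11}), $\sum_kY_k=\infty$ almost surely.

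(b) Take $F(z):=-|z_1-1/3|$ and $d:=\frac13{\bf 1}$. Both points $d\pm\frac132^{-n}e_1$ belong to $Q_n(d)$, so $G_n(d)\ge1/3$ for all $n$. \hfill$\square$\bigskip

\underline{Proof of Theorem \ref{t4}.}
Consider any plan with finite costs that starts from zero stock. Put $t_1':=t_1$ and $t_{i+1}':=\max\{t_{i+1},t_i'+a_i/D\}$. Then $t_i'$ is the moment at which the $i$-th lot begins to be consumed, if lots are used in the order of arrival. Placing the $i$-th order at time $t_i'$ leaves the shortage periods unchanged, never raises the stock, and does not advance any payment. So no cost increases. If some order was placed at positive stock, then $\V_0$ decreases strictly, because $K_0>0$. Therefore optimal plans, and $g$-optimal plans from state $0$, order only at zero stock.

Under such a plan, time is divided into shortage periods and cycles, each cycle consuming one lot. Let $\hat\varrho(t):=s$ during shortage, and $\hat\varrho(t):=\varrho(a)$ during a cycle with lot $a$. By the definition of $\varrho$, the Lagrangian of the plan equals $\int_0^\infty e^{-\alpha t}\hat\varrho(t)\,dt$. It follows that $W_g(0)=\varrho^*/\alpha$.

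For the optimal plan $\omega$, formula (\ref{e6}) now gives
\begin{equation}\label{e12}
R(T)=\int_0^\infty e^{-\alpha t}\left(\hat\varrho(T+t)-\varrho^*\right)dt\qquad\mbox{whenever }x(T)=0.
\end{equation}
The integrand is non-negative, and the formula applies at every order time $T=t_i$.

(a) If there are finitely many orders, then $R(T)=(s-\varrho^*)/\alpha$ for large $T$, and Theorem \ref{t2}(b) gives $s=\varrho^*$. Suppose there are infinitely many orders. By (\ref{e12}),
$$(1-e^{-\alpha a_i/D})(\varrho(a_i)-\varrho^*)\le\alpha R(t_i)\to0.$$
Since $\min{\bf A}>0$, we conclude that $\varrho(a_i)\to\varrho^*$.

Suppose the $i$-th order ends a shortage period of positive length. Advance this order and all later ones by a small time $\varepsilon>0$. The $j$-th cost changes by
$$u_j:=(e^{\alpha\varepsilon}-1)\,e^{-\alpha t_i}\left(\V_j(0,\omega^{t_i})-s_j/\alpha\right),\qquad j=0,1,\ldots,J.$$
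With $u:=(u_1,\ldots,u_J)$, we have $v(d+u)\le v(d)+u_0$. Differentiability of $v$ at $d$ gives $u_0+g\cdot u\ge-o(\varepsilon)$. Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$, we obtain
$$s\le\alpha L_g(0,\omega^{t_i})=\varrho^*+\alpha R(t_i).$$
If $s>\varrho^*$, this is possible for only finitely many $i$.

(b) If $\bf A$ is finite, item (a) shows that $\hat\varrho(t)=\varrho^*$ for almost all large $t$. By (\ref{e12}), $R(T_0)=0$ for some $T_0$, which means that $\omega^{T_0}$ is $g$-optimal. Its tails are also $g$-optimal, so $\Gamma(T)=R(T)=0$ for all $T\ge T_0$. \hfill$\square$

\end{document}
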